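# Finite-Horizon Optimal Feedbacks Can Diverge Almost Everywhere While the Value Functions Converge

Claude

*Autonomous unpublished manuscript*

**Summary.** A recent learning framework approximates the infinite-horizon optimal controller of a control-affine system by the initial feedback of a long finite-horizon problem, and asserts that this approximation is uniform on compact sets. We determine how much of this is true. If the infinite-horizon value function is continuously differentiable, the finite-horizon ones are locally Lipschitz, and standard conditions on the costs and on stability hold, then the feedbacks converge locally in $L^2$. Two examples show that this is the limit. In the first, the data and all value functions are $C^\infty$, yet the feedbacks are unbounded in $L^p$ for every $p>2$. In the second, the dynamics, the cost and the infinite-horizon value function are polynomial, yet the feedbacks are unbounded at almost every state as the horizon grows. Both examples have one input, zero terminal cost and a degenerate equilibrium. In both, the value error and the steady-state Hamilton–Jacobi–Bellman (HJB) residual tend to zero uniformly on compact sets.

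## 1 Introduction

Truncating the horizon is one of the oldest ways to approach an optimal stabilization problem. Fotiadis and Vamvoudakis [1] use it to make the problem suitable for physics-informed neural networks. They solve a finite-horizon HJB equation, extend the horizon until the steady-state residual is small, and read off a controller from the gradient of the solution. Their Theorem 1 states that the value functions and the feedbacks both converge uniformly on compact sets. The second assertion is deduced from the first by appeal to an argument from the policy iteration literature [2].

Passing from values to gradients is well understood when a second-derivative bound is available. Uniformly convergent functions with a common semiconcavity constant have gradients that converge almost everywhere [3]. For Tonelli Hamiltonians on compact manifolds, the differentials of the finite-horizon solutions also converge as graphs [4]. For general control systems, Rodrigues [5] studies the convergence of finite-horizon optimal trajectories and controls from a fixed initial state, and Liu [6] certifies the value and the closed-loop cost from a relative residual bound. These two results do not concern the feedback at a given state. The counterexamples in [7, 8], for averaged and discounted problems, concern the convergence of the values themselves.

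Uniform regularity can be lost near singular trajectories, that is, those along which the linearized system is not controllable. Trélat [9] showed that Lagrange multipliers can be unbounded near singular minimizers, and nearly impulsive controls are familiar in singular and cheap control [10]. These effects are obtained by varying the target or the cost. To our knowledge, it was not known whether lengthening the horizon of one fixed problem, with a smooth limiting value function, can produce them at almost every initial state.

*Contributions:* We prove three results.

1. Under Assumption 1 below, and if the finite-horizon value functions are locally Lipschitz, the feedbacks converge in $L^2$ on compact sets (Theorem 1).
2. There is a $C^\infty$ problem on $\mathbb R^3$, with $C^\infty$ value functions for all horizons, whose feedbacks are unbounded in $L^p$ on a ball for every $p>2$ (Theorem 2). The feedback assertion of [1, Theorem 1] is therefore false, even for classical solutions.
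3. There is a polynomial problem on $\mathbb R^{11}$ whose infinite-horizon optimal feedback is zero, and whose finite-horizon feedbacks are unbounded at almost every state (Theorem 3). Here the finite-horizon value functions are locally Lipschitz, and we do not claim that they are $C^1$.

In neither example is the linearization at the origin stabilizable. No such condition is assumed in [1].

*Structure:* Section 2 states the problem, and Section 3 proves mean-square convergence. Sections 4 and 5 give the smooth and the polynomial example. Section 6 concludes.

*Notation:* We write $|u|_R^2=u^{\mathrm T}Ru$. The relation $a\asymp b$ means that $cb\le a\le Cb$ for positive constants $c,C$. Symbols introduced for an example are local to its section.

## 2 Problem Formulation

Consider the system and the cost

$$\dot x=f(x)+g(x)u,\qquad J_T(u;x_0)=\int_0^T\big(Q(x)+|u|_R^2\big)\,dt+\phi(x(T)),$$

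with $x(0)=x_0\in\mathbb R^n$. Let $V_T(x_0)$ be the infimum of $J_T$ over the square-integrable controls whose trajectories exist on $[0,T]$. Let $V^\star$ be the value function of the infinite-horizon problem with the same running cost. Wherever a function $v$ is differentiable, define its feedback and its steady-state residual by

$$\mu_v=-\tfrac12R^{-1}g^{\mathrm T}\nabla v,$$

$$E(x;v)=\min_u\big\{\nabla v^{\mathrm T}(f+gu)+Q+|u|_R^2\big\}=\nabla v^{\mathrm T}f+Q-|\mu_v|_R^2. \tag{1}$$

We abbreviate $\mu_T=\mu_{V_T}$ and $\mu^\star=\mu_{V^\star}$. Thus $V_T$, $\mu_T$ and $E$ are the objects denoted $V_T(\cdot,0)$, $\mu_T(\cdot,0)$ and $E_e$ in [1]. The finite-horizon HJB equation reads

$$\partial_TV_T=E(\cdot\,;V_T),\qquad V_0=\phi. \tag{2}$$

**Assumption 1.**

- The maps $f,g$ are locally Lipschitz, $f(0)=0$, and $R\succ0$.
- The cost $Q$ is continuous, $Q(0)=0$, and $\inf_{|x|\ge r}Q>0$ for every $r>0$.
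- The terminal cost $\phi$ is $C^1$ and nonnegative, with $\phi(0)=0$.
- The function $V^\star$ is $C^1$ and satisfies $E(\cdot\,;V^\star)\equiv0$. The trajectories $x^\star$ under $\mu^\star$ tend to zero, uniformly for initial states in compact sets.

We address two questions.

1. For which $p$ does $\mu_T$ converge to $\mu^\star$ in $L^p(\Omega)$, where $\Omega$ is compact?
2. Does $\mu_T(x)$ converge to $\mu^\star(x)$, at least for almost every $x$?

## 3 Mean-Square Approximation of $\mu^\star$

In this section we prove the convergence statement that survives. We start with the values. This is the first assertion of [1, Theorem 1], and we include a short proof under our hypotheses.

**Lemma 1.** *Under Assumption 1, $V_T\to V^\star$ uniformly on compact sets.*

*Proof.* Using $\mu^\star$ gives $V_T(x_0)\le V^\star(x_0)+\phi(x^\star(T))$, which is the required upper bound. In particular, for $x_0$ in a compact set and $T$ large, we need only consider controls of cost at most a constant $M$.

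For such a control, some $t\le T$ has $Q(x(t))\le M/T$. Hence $x(t)$ is uniformly small when $T$ is large. By (1) with $v=V^\star$, the running cost on $[0,t]$ is at least $V^\star(x_0)-V^\star(x(t))$. This gives the lower bound. ∎

Next we bound the residual from one side.

**Lemma 2.** *Let Assumption 1 hold, let $K$ be compact, and let $\eta>0$. For all large $T$, we have $E(x_0;V_T)\ge-\eta$ at every $x_0\in K$ where $V_T$ is differentiable.*

*Proof.* Since $\nabla\phi(0)=0$, there is $r>0$ with $E(x;\phi)\ge-\eta$ for $|x|\le r$.

Consider a trajectory on a unit time interval that is not contained in this ball. Either it stays in $\{|x|\ge r/2\}$, or it crosses the shell $r/2\le|x|\le r$, on which $|\dot x|\le C(Q+|u|_R^2)$. In both cases its running cost is at least some $\kappa>0$ that does not depend on the trajectory.

Let $V^0_T$ be the value function for zero terminal cost. Fix $h\in(0,1)$ and $\sigma\in(0,\kappa/2)$, and take $u$ with $J_{T+h}(u;x_0)\le V_{T+h}(x_0)+\sigma$. Its running cost on the last unit interval is at most
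$$V_{T+h}(x_0)-V^0_{T+h-1}(x_0)+\sigma.$$
By Lemma 1, this is less than $\kappa$ for all large $T$, uniformly in $x_0\in K$, $h$ and $\sigma$. Hence $|x(t)|\le r$ on $[T,T+h]$, and

$$J_{T+h}(u;x_0)-J_T(u;x_0)\ge\int_T^{T+h}E(x(t);\phi)\,dt\ge-\eta h.$$

Letting $\sigma\to0$ gives $V_T(x_0)\le V_{T+h}(x_0)+\eta h$. For any constant control on $[0,h]$, dynamic programming then yields

$$V_T(x_0)\le\int_0^h\big(Q+|u|_R^2\big)dt+V_T(x(h))+\eta h.$$

Subtract $V_T(x_0)$, divide by $h$, let $h\to0$, and minimize over $u$. ∎

We conclude by the classical principle that strict convexity turns weak convergence into strong convergence; see, for example, [11].

**Theorem 1.** *Let Assumption 1 hold, and let each $V_T$ be locally Lipschitz. Then $\mu_T\to\mu^\star$ in $L^2(\Omega)$ for every compact $\Omega$.*

*Proof.* Put $W=V_T-V^\star$ and $e=\mu_T-\mu^\star$, so that $g^{\mathrm T}\nabla W=-2Re$. Subtracting the two residuals gives, almost everywhere,

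$$|e|_R^2=\nabla W^{\mathrm T}(f+g\mu^\star)-E(\cdot\,;V_T).$$

For any smooth feedback $\tilde\mu$,
$$\nabla W^{\mathrm T}g(\mu^\star-\tilde\mu)\le\tfrac12|e|_R^2+2|\mu^\star-\tilde\mu|_R^2.$$
Take a smooth, compactly supported $\chi\ge0$ that equals $1$ on $\Omega$. Integration by parts gives

$$\tfrac12\int\chi|e|_R^2\le-\int W\operatorname{div}\big(\chi(f+g\tilde\mu)\big)+2\int\chi|\mu^\star-\tilde\mu|_R^2-\int\chi E(\cdot\,;V_T).$$

The divergence is bounded and compactly supported, so the first term on the right tends to zero by Lemma 1. The upper limit of the last term is nonpositive by Lemma 2. The middle term is arbitrarily small for a suitable $\tilde\mu$. ∎

## 4 Failure of Uniform Approximation with Classical Solutions

We now show that the exponent $2$ in Theorem 1 cannot be raised.

### 4.1 Problems with $\mu^\star\equiv0$

Both examples prescribe the value function first and derive the cost from it, as in the converse HJB method [12]. From now on the input is scalar and $R=1$.

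**Lemma 3.** *Let $f,g,\phi,V$ be $C^\infty$, with $f(0)=0$, $\phi\ge0=\phi(0)$, and $V$ positive definite. Suppose that:*

- *along every trajectory, $|x(t)|$ is independent of the control, is nonincreasing, and tends to zero;*
- *$g^{\mathrm T}\nabla V\equiv0$, and $Q:=-\nabla V^{\mathrm T}f$ satisfies $\inf_{|x|\ge r}Q>0$ for all $r>0$.*

*Then Assumption 1 holds with $V^\star=V$ and $\mu^\star\equiv0$, and*

$$J_T(u;x_0)=V(x_0)+(\phi-V)(x(T))+\int_0^Tu^2dt. \tag{3}$$

*The function $V_T(x)$ is continuous in $(x,T)$ and locally Lipschitz in $x$. Optimal controls exist and are smooth. If $V_T$ is differentiable at $x_0$, then every optimal pair satisfies*

$$\mu_T(x_0)=u(0),\qquad E(x_0;V_T)=E(x(T);\phi). \tag{4}$$

*In particular, $E(\cdot\,;V_T)\to0$ uniformly on compact sets, wherever it is defined.*

*Proof.* We have $\dot V=-Q$ under every control. This gives (3), and shows that the infinite-horizon cost is $V(x_0)+\int_0^\infty u^2dt$. By Dini's theorem, $|x(t)|\to0$ uniformly for $x_0$ in compact sets. So Assumption 1 holds.

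By (3), only controls with $\int u^2\le2\max_{|x|\le|x_0|}|\phi-V|$ can compete with $u=0$. Over any $L^2$-bounded set of controls, Gronwall's inequality and the Cauchy–Schwarz inequality show that $J_T(u;x_0)$ is locally Lipschitz in $x_0$ and continuous in $T$, uniformly in $u$. The infimum inherits these properties. Weak $L^2$ convergence of controls implies uniform convergence of the bounded trajectories, so minimizers exist.

The endpoint is free, so the maximum principle gives $u=-\frac12g^{\mathrm T}p$ with $p(T)=\nabla\phi(x(T))$, and the Hamiltonian is constant. In particular $u$ is smooth. Moreover, $p(0)$ is the gradient of $J_T(u;\cdot)$ at $x_0$. This function touches $V_T$ from above at $x_0$, so $p(0)=\nabla V_T(x_0)$ whenever the latter exists. This proves (4). The last claim follows because $E(0;\phi)=0$. ∎

### 4.2 Construction

In this example, the control acts only in thin shells near the unit sphere. Much later, the drift shears the state, which makes the truncated cost very sensitive to what was done in one of those shells.

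On $\mathbb R^3$, use the coordinates $r=|x|$, $z=x_3/r$ and the azimuth $\theta$. The volume element is $r^2dr\,dz\,d\theta$. Fix smooth functions $\beta,\tilde\beta,\kappa:\mathbb R\to[0,1]$ such that:

- $\beta$ and $\tilde\beta$ have compact support in $(1,2)$;
- $\beta=1$ on $[5/4,7/4]$, and $\tilde\beta=1$ on $\operatorname{supp}\beta$;
- $\kappa=1$ on $(-\infty,2]$, and $\kappa=0$ on $[3,\infty)$.

Write $\beta_k(t)=\beta(2^kt)$ and $\tilde\beta_k(t)=\tilde\beta(2^kt)$. All sums over $k$ start at $k=2$.

*The value function.* Set

$$V=r^2-\Psi,\qquad\Psi=\sum_k\epsilon_k\beta_k(r)\beta_k(z)\cos\theta,$$

where $0<\epsilon_k\le2^{-k-3}$ is so small that the $k$th term has $C^k(\mathbb R^3)$ norm at most $2^{-k}$. Then $V$ is $C^\infty$ and $|\partial_r\Psi|\le r$. Hence $\partial_rV\ge r$ and $V\ge r^2/2$.

*The input field.* Put $\delta_k=\epsilon_k^k$ and

$$g=a\,\partial_z,\qquad a=\sum_k\eta_k\,\beta\Big(\frac{r-1}{\delta_k}\Big)\tilde\beta_k(z),\qquad\eta_k=\frac1{N_k\sqrt{2\epsilon_k\delta_k}}.$$

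Choose $N_k$ so large that the $k$th term of $g$ has $C^k$ norm at most $2^{-k}$, and that

$$\psi_k(z,\gamma):=\epsilon_k\beta_k(z)\cos(\gamma+N_kz)\quad\text{satisfies}\quad|\psi_k''|\le2\epsilon_kN_k^2. \tag{5}$$

Primes on $\psi_k$ denote derivatives in the first argument. The field $g$ is $C^\infty$, and $g^{\mathrm T}\nabla V=0$ because $\Psi=0$ for $r\ge1/2$.

*The drift.* Set

$$f=-b(r)\big(\partial_r+(\partial_r\Theta)\,\partial_\theta\big),\qquad\Theta=\sum_kN_k\,\kappa(2^kr)\,z\,\tilde\beta_k(z).$$

The sum is locally finite for $r>0$ and vanishes for $r\ge3/4$. We take $b:(0,\infty)\to(0,1]$ smooth, equal to $1$ on $[1,\infty)$, and so small near zero that $f$ extends to a $C^\infty$ field with $f(0)=0$. To obtain it, weight a dyadic partition of unity so that the $j$th piece of $f$ has $C^j$ norm at most $2^{-j}$ for all large $j$.

On the support of the $k$th term of $\Psi$, we have $\Theta=N_kz$ and $\partial_r\Theta=0$. Therefore
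$$Q:=-\nabla V^{\mathrm T}f=b\,\partial_rV\ge b(r)\,r.$$
Since $\dot r=-b(r)$ under every control, Lemma 3 applies. We take $\phi\equiv0$.

### 4.3 Solution of the Finite-Horizon HJB

Let $\gamma=\theta-\Theta(r,z)$. In the coordinates $(r,z,\gamma)$,

$$f=-b(r)\partial_r,\qquad g=a\,\partial_z,\qquad\Psi=\sum_k\beta_k(r)\psi_k(z,\gamma).$$

Let $r_T=r_T(r)$ be the flow of $\dot r=-b(r)$, and put
$$G_k(r)=\eta_k^2\int_0^r\beta\big((t-1)/\delta_k\big)^2dt\le\eta_k^2\delta_k.$$

**Lemma 4.** *The function $(x,T)\mapsto V_T(x)$ is $C^\infty$ on $\mathbb R^3\times[0,\infty)$ and solves (2). For $z\in\operatorname{supp}\beta_k$,*

$$\mu_T=-\tfrac12\,a\,\beta_k(r_T)\,\psi_k'(\xi,\gamma),\quad\text{where}\quad z=\xi+\tfrac12G_k(r)\beta_k(r_T)\psi_k'(\xi,\gamma). \tag{6}$$

*Proof.* Let $0\le G\le\eta_k^2\delta_k$ and $0\le\lambda\le1$. By (5), the map $\xi\mapsto z=\xi+\frac12G\lambda\psi_k'(\xi,\gamma)$ has derivative in $[1/2,3/2]$. It is the identity outside $\operatorname{supp}\beta_k$. Using its inverse, define the smooth function

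$$F_k(G,\lambda,z,\gamma)=\lambda\psi_k(\xi,\gamma)+\tfrac14G\lambda^2\psi_k'(\xi,\gamma)^2.$$

Differentiation gives
$$\partial_zF_k=\lambda\psi_k'(\xi,\gamma),\qquad\partial_GF_k=-\tfrac14(\partial_zF_k)^2.$$
Also, $F_k$ vanishes if $\lambda=0$ or $z\notin\operatorname{supp}\beta_k$. For $x\ne0$, set

$$\tilde V_T=V-r_T^2+W,\qquad W=\sum_kF_k\big(G_k(r),\beta_k(r_T),z,\gamma\big).$$

The terms of $W$ have disjoint supports, and the sum is locally finite in $(x,T)$.

For $r<1$, all $G_k$ vanish. There $\tilde V_T=V-V\circ\Phi_T$, where $\Phi_T$ is the flow of $f$. Thus $\tilde V_T$ extends smoothly to the origin, and $\tilde V_0=0$ for $r<1$. For $r\ge1$, we have $V=r^2$ and $W|_{T=0}=0$, so $\tilde V_0=0$ there too.

Next, $(\partial_T+b\,\partial_r)r_T=0$, and $b=1$ wherever $dG_k/dr\ne0$. Hence
$$(\partial_T+b\,\partial_r)W=-\tfrac14(a\,\partial_zW)^2.$$
Together with $\nabla V^{\mathrm T}f+Q=0$ and $g^{\mathrm T}\nabla\tilde V_T=a\,\partial_zW$, this shows that $\tilde V_T$ solves (2). All trajectories are bounded, so the usual verification argument gives $V_T=\tilde V_T$. Formula (6) follows. ∎

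**Theorem 2.** *The problem above has $C^\infty$ data, satisfies Assumption 1, and has $\phi\equiv0$ and $\mu^\star\equiv0$. The functions $V^\star$ and $V_T$ are $C^\infty$. Both $V_T-V^\star$ and $E(\cdot\,;V_T)$ tend to zero uniformly on compact sets. Nevertheless, for $\Omega=\{|x|\le2\}$, there are horizons $T_k\to\infty$ such that*

$$\|\mu_{T_k}-\mu^\star\|_{L^p(\Omega)}\to\infty\qquad\text{for every }p\in(2,\infty].$$

*Proof.* By Lemmas 1, 3 and 4, only the last claim remains. Define $T_k$ by $r_{T_k}(1)=\frac32\,2^{-k}$, so that $T_k\to\infty$. For $r\ge1$, we have $0<\partial_rr_T=b(r_T)\le1$. Since $2\delta_k\le2^{-k-2}$, it follows that $\beta_k(r_{T_k})=1$ for $1\le r\le1+2\delta_k$.

Restrict the integral to the region where $(r-1)/\delta_k$ and $2^k\xi$ both lie in $[5/4,7/4]$. There $dz\ge\frac12d\xi$, and (6) gives

$$|\mu_{T_k}|=\tfrac12\eta_k\epsilon_kN_k\,|\sin(\gamma+N_k\xi)|=\Big(\frac{\epsilon_k}{8\delta_k}\Big)^{1/2}|\sin(\gamma+N_k\xi)|.$$

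For $2<p<\infty$, we obtain a constant $c_p>0$ with

$$\|\mu_{T_k}\|_{L^p(\Omega)}^p\ge c_p\,2^{-k}\delta_k\Big(\frac{\epsilon_k}{\delta_k}\Big)^{p/2}\ge c_p\,\epsilon_k^{\,1+p/2-k(p/2-1)}\to\infty.$$

The case $p=\infty$ follows because $\Omega$ is bounded. ∎

## 5 Almost-Everywhere Divergence for a Polynomial System

The previous example uses infinitely many cutoff functions, and its feedback is large only on thin sets. We now remove both restrictions.

The idea is as follows. The control steers a scalar $h$, and the state records $y_1=\int_0^Lh$ and $y_2=\int_0^Lh^2$. Thus $y_2\ge y_1^2/L$, with equality only for constant $h$. Subsystems of this type are standard examples of singular minimizers [9]. Truncating the horizon creates a small reward on a comb-shaped region of the $(y_1,y_2)$ plane.

At certain horizons, one tooth of the comb barely crosses the parabola $y_2=y_1^2/L$, slightly away from the uncontrolled endpoint. To collect the reward, $h$ must stay almost constant at a value different from $h(0)$, so it must move at once. The comb moves with $T$. As in the classical typewriter sequence, almost every initial state meets this situation infinitely often.

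### 5.1 Construction

We generate the required sines and hyperbolic tangents by additional states, a device that goes back to the differential analyzer [13]. The state is
$$x=(s,\zeta_0,\dots,\zeta_4)\in\mathbb R\times\mathbb C^5=\mathbb R^{11}.$$
Put $\rho=\sum_j|\zeta_j|^2$. For $\rho>0$, define $\nu=1/\rho$ and real $X_j,Y_j$ by $X_j+iY_j=\zeta_j^2/\rho$. Set

$$\begin{aligned}
A_1&=\nu^{-1}, & B_1&=Y_0,\\
A_2&=\nu^3(4Y_1+X_1), & B_2&=\nu^4X_1Y_0,\\
A_3&=9\nu^8+X_2A_2, & B_3&=Y_0^2+X_2B_2,\\
A_4&=\nu^{43}X_4S, & B_4&=\nu^{35}X_4X_3B_3,
\end{aligned}$$

where

$$S=\nu^{-8}X_3A_3+35\nu^{-9}Y_3=9X_3+\rho^5X_3X_2(4Y_1+X_1)+35\rho^9Y_3.$$

The system is

$$\dot s=-s,\qquad\dot\zeta_j=\tfrac12\big(-\rho^{46}+i\omega_j\big)\zeta_j\quad(0\le j\le4), \tag{7}$$

with
$$\omega_0=s\rho^{45}u,\qquad\omega_j=\rho^{45}A_j+s^2\rho^{90}B_j\quad(1\le j\le4).$$
Finally, let $\Psi=\nu^{-10}SY_4$.

A monomial of total degree $k$ in $\nu,X_j,Y_j$, with negative powers of $\nu$ counted negatively, equals $\rho^{-k}$ times a polynomial in $x$. All monomials of the $A_j$ and $B_j$ have degree at most $45$, and those of $\Psi$ have negative degree. Hence (7) is a polynomial control-affine system on all of $\mathbb R^{11}$, and $\Psi$ is a polynomial.

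Under every control we have $\dot\rho=-\rho^{47}$. For $\rho>0$, it follows that

$$\nu(t)^{46}=\nu(0)^{46}+46t,\qquad X_j+iY_j=c_je^{i\theta_j},\qquad\dot\theta_j=\omega_j, \tag{8}$$

where the amplitudes $c_j=|\zeta_j|^2/\rho\le1$ are constant.

**Lemma 5.** *There are positive integers $C,N$ such that the polynomial*
$$V=(C+1)(s^2+\rho)(1+\rho^N)-\Psi$$
*satisfies $V\ge|x|^2$, $g^{\mathrm T}\nabla V=0$, and $Q:=-\nabla V^{\mathrm T}f\ge s^2+\rho^{47}$. Consequently, Lemma 3 applies.*

*Proof.* The control only rotates $\zeta_0$, and this leaves $V$ unchanged. So $g^{\mathrm T}\nabla V=0$.

By (8), $\dot\Psi=\rho^{45}D_A\Psi+s^2\rho^{90}D_B\Psi$, where
$$D_A=\partial_\nu+\sum_{j=1}^4A_j\partial_{\theta_j},\qquad D_B=\sum_{j=1}^4B_j\partial_{\theta_j}.$$
Since $D_AY_4=X_4A_4$, we have

$$D_A\Psi=\nu^{33}S^2X_4^2+Y_4\,D_A(\nu^{-10}S).$$

The first term is nonnegative. The function $S$ is a polynomial in $\rho$ and in the $X_j,Y_j$ with $1\le j\le3$, and each of $A_1,A_2,A_3$ is $\nu^8$ times such a polynomial. So the second term is $\rho^2$ times a polynomial in $\rho$ and the $X_j,Y_j$. Likewise, $\rho^{90}D_B\Psi$ and $\Psi/\rho$ are polynomials in these variables.

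Since $|X_j|,|Y_j|\le1$, there are $C,N$ with

$$|\Psi|\le C\rho(1+\rho^N),\qquad\dot\Psi\ge-C(s^2+\rho^{47})(1+\rho^N).$$

By continuity, these bounds also hold where $\rho=0$. The function $U=(s^2+\rho)(1+\rho^N)$ satisfies $-\dot U\ge(s^2+\rho^{47})(1+\rho^N)$, and both inequalities of the lemma follow. Finally, $|x|^2=s^2+\rho$ decreases to zero independently of the control. ∎

### 5.2 Reduction to a Scalar Variational Problem

Take $\phi\equiv0$, and fix $x_0$ outside the proper algebraic set

$$\mathcal Z=\big\{s\,\operatorname{Re}(\zeta_0^2)\,|\zeta_1\zeta_2\zeta_3|^2\operatorname{Re}(\zeta_4^2)=0\big\}.$$

Then every $c_j$ is positive. From now on, the constants in $O(\cdot)$ and $\asymp$ depend only on $x_0$.

Introduce a new time and a new control by
$$\tau(t)=\int_0^ts^2\rho^{90}\,dt',\qquad w=\frac{u}{s\rho^{45}}.$$
Put $L=\tau(T)$. Then $d\theta_0/d\tau=w$, and $u\mapsto w$ is an isometry from $L^2(0,T)$ onto $L^2(0,L)$. Write

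$$h=Y_0=c_0\sin\theta_0,\qquad y_1=\int_0^Lh\,d\tau,\qquad y_2=\int_0^Lh^2d\tau,$$

$$q=y_2-\frac{y_1^2}L=\int_0^L\Big(h-\frac{y_1}L\Big)^2d\tau.$$

We label the horizon by $\nu=\nu(T)\asymp T^{1/46}$. Since $s$ decays exponentially, $L$ tends to a limit $L_\infty\in(0,\infty)$. Both $L_\infty-L$ and $dL/d\nu$ decay faster than every power of $\nu$. Put $h_0=h(0)$ and $y_*=L_\infty h_0$. Note that $|h_0|<c_0$.

**Lemma 6.** *There are constants $C_1,\dots,C_4$, depending only on $x_0$, with the following property. Define*

$$\alpha(\nu,y)=c_1\nu^4\sin(\log\nu+y+C_1)+C_2,$$

$$\Gamma(\nu,y)=\nu^9+\frac{y^2}L+c_2\sin\alpha(\nu,y)+C_3.$$

*Then $\theta_3(T)=\Gamma(\nu,y_1)+q$. Up to a term independent of the control, $J_T$ equals*

$$\mathcal J(w)=\int_0^Lw^2d\tau+\Psi_\nu(y_1,y_2),$$

*where $\Psi_\nu$ is the smooth function given by*

$$\Psi_\nu=c_4\nu^{-10}\,S\,\tanh\big(c_3c_4\nu^{35}\sin\theta_3+C_4\big),\qquad S=9c_3\cos\theta_3+O(\nu^{-5}), \tag{9}$$

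*with all quantities evaluated at time $T$.*

*Proof.* By (8), $d\theta_j=A_j\,d\nu+B_j\,d\tau$ for $j\ge1$, and $dY_j=X_j\,d\theta_j$. Substituting the definitions gives

$$d\theta_1=d\log\nu+h\,d\tau,\qquad d\theta_2=d(\nu^4Y_1),\qquad d\theta_3=d(\nu^9+Y_2)+h^2d\tau,$$

$$dY_4=(c_4^2-Y_4^2)\,d(\nu^{35}Y_3).$$

Since $|Y_4(0)|<c_4$, these integrate to

$$\theta_1=\log\nu+y_1+C_1,\qquad\theta_2=\alpha(\nu,y_1),\qquad\theta_3=\nu^9+y_2+c_2\sin\theta_2+C_3,$$

$$Y_4=c_4\tanh(c_4\nu^{35}Y_3+C_4).$$

Now apply (3). The function $V+\Psi$ depends only on $s$ and $\rho$, which the control does not affect. ∎

### 5.3 Selection of the Horizon Length

We work near horizons at which the teeth of the comb momentarily stop moving sideways. Define $\nu_k\to\infty$ by

$$\log\nu_k+y_*+C_1=2\pi k-\arctan\tfrac14.$$

For a constant $\ell\ge1$, to be fixed later, put

$$d=\ell\,\nu_k^{-11},\qquad\tau_0=\ell^3\nu_k^{-12},\qquad\delta=\ell^6\nu_k^{-34}. \tag{10}$$

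Implied constants do not depend on $\ell$, but the meaning of "large $k$" may.

**Lemma 7.** *Let $\ell$ be sufficiently large. For every large $k$, there is a nonempty open interval $I_k\subset[\nu_k,\nu_k+1]$ with the following property. For each $\nu\in I_k$, there are $\bar y\in[y_*+d,\,y_*+2d]$ and $j\in\mathbb Z$ such that*

$$-2\delta<\Gamma(\nu,\bar y)-2\pi j<-\delta, \tag{11}$$

$$\Gamma(\nu,y)-\Gamma(\nu,\bar y)\asymp\nu^8(y-\bar y)^2\qquad\text{for }|y-y_*|\le\nu_k^{-9/2}. \tag{12}$$

*Proof.* Subscripts $\nu$ and $y$ denote partial derivatives in this proof. Consider the rectangle

$$\nu_k^{-1}\le\nu-\nu_k\le(1+3/c_1)\,\nu_k^{-1},\qquad|y-y_*|\le\nu_k^{-9/2}.$$

By the choice of $\nu_k$,

$$\alpha_\nu=\sqrt{17}\,c_1\nu^3\sin\big(\log(\nu/\nu_k)+y-y_*\big).$$

For large $k$, the following bounds therefore hold on the rectangle:

$$4c_1\nu_k\le\alpha_\nu=O(\nu),\qquad\alpha_y\asymp\nu^4,\qquad\alpha_{yy}=O(\nu^4),\qquad\alpha_{y\nu}=O(\nu^3).$$

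In particular, $\alpha(\cdot,y_*)$ increases by at least $12>2\pi+2$ across the rectangle. So there is a subinterval $I$ on which it runs from $-\pi/2-1$ to $-\pi/2+1$, modulo $2\pi$. Restrict the rectangle to $\nu\in I$.

Since $\alpha(\nu,y)-\alpha(\nu,y_*)=O(\nu^{-1/2})$ and $\cos1>1/2$, we now have $\sin\alpha\le-1/2$. Hence

$$\begin{aligned}
\Gamma_{yy}&=-c_2\alpha_y^2\sin\alpha+O(\nu^4)\asymp\nu^8,\\
\Gamma_{y\nu}&=-c_2\alpha_y\alpha_\nu\sin\alpha+O(\nu^3)\asymp\nu^5,\\
\Gamma_\nu&=9\nu^8+O(\nu)\asymp\nu^8.
\end{aligned}$$

Moreover, $\Gamma_y=c_2\alpha_y\cos\alpha+O(1)$ is negative at the left end of $I$ and positive at the right end. So each $y$ in the rectangle determines a unique $\sigma(y)\in I$ with $\Gamma_y(\sigma(y),y)=0$. The implicit function theorem gives

$$-\sigma'=\frac{\Gamma_{yy}}{\Gamma_{y\nu}}\asymp\nu_k^3,\qquad\Big|\frac{d}{dy}\Gamma(\sigma(y),y)\Big|=|\Gamma_\nu\sigma'|\asymp\nu_k^{11}.$$

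As $y$ crosses $[y_*+d,\,y_*+2d]$, the value $\Gamma(\sigma(y),y)$ therefore changes monotonically by an amount comparable to $\ell$. For large $\ell$, this amount exceeds $4\pi$. Thus the value lies in $2\pi j+(-2\delta,-\delta)$ for some $j$ and all $\bar y$ in a nonempty open subinterval.

Let $I_k$ be the image of that subinterval under $\sigma$. Then (11) holds. Taylor's formula gives (12), because $\Gamma_y(\nu,\bar y)=0$ and $\Gamma_{yy}\asymp\nu^8$. ∎

### 5.4 Divergence of the Feedback

We can now prove the main result.

**Theorem 3.** *Consider the polynomial system (7), with the polynomial cost $Q$ of Lemma 5, $R=1$ and $\phi\equiv0$.*

1. *Assumption 1 holds, $V^\star$ is a polynomial, and $\mu^\star\equiv0$. Each $V_T$ is locally Lipschitz. Both $V_T-V^\star$ and, where defined, $E(\cdot\,;V_T)$ tend to zero uniformly on compact sets.*
2. *For every $x_0\notin\mathcal Z$, there are $c>0$ and an unbounded open set of horizons $T$ for which every optimal control satisfies $|u(0)|\ge c\,T^{1/46}$.*
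3. *For almost every $x_0\in\mathbb R^{11}$, the feedback $\mu_T(x_0)$ is defined for almost every $T$, and*

$$\operatorname*{ess\,lim\,sup}_{T\to\infty}\;T^{-1/46}\,|\mu_T(x_0)-\mu^\star(x_0)|>0.$$

*Proof.* Part 1 follows from Lemmas 1, 3 and 5.

For part 2, take $\nu\in I_k$ with $k$ large, and let $\bar y,j$ be as in Lemma 7. For any control, put

$$\gamma=\theta_3(T)-2\pi j=\Gamma(\nu,y_1)+q-2\pi j.$$

If $|\gamma|\le1$, then $S\ge4c_3$ by (9). Since $\nu^{35}\delta\to\infty$, we obtain

$$\Psi_\nu\le-2c_3c_4\nu^{-10}\ \text{ if }-1\le\gamma\le-\delta/2,\qquad\Psi_\nu>0\ \text{ if }\delta\le\gamma\le1. \tag{13}$$

The variable $y_2$ enters (9) only through $\theta_3$. When $|\gamma|\le1$, differentiating the hyperbolic tangent gives a nonnegative term, and differentiating $S$ gives $O(\nu^{-10})$. Hence

$$\partial\Psi_\nu/\partial y_2\ge-1\qquad\text{if }|\gamma|\le1. \tag{14}$$

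*Step 1: the minimum of $\mathcal J$ is negative.* Let $h$ move linearly from $h_0$ to a value $h_1$ on $[0,\tau_0]$, and stay at $h_1$ afterwards. Choose $h_1$ so that $y_1=\bar y$, that is,

$$h_1-h_0=\frac{\bar y-Lh_0}{L-\tau_0/2}\asymp d.$$

Since $|h_0|<c_0$, this path is produced by a control with $|w|=O(d/\tau_0)$ on $[0,\tau_0]$ and $w=0$ afterwards. By (10),

$$\int_0^Lw^2d\tau=O(d^2/\tau_0)=O(\nu^{-10}/\ell),$$

$$q\le\int_0^L(h-h_1)^2d\tau=O(d^2\tau_0)=O(\delta/\ell).$$

Fix $\ell$ so large that Lemma 7 applies, the first quantity is at most $c_3c_4\nu^{-10}$, and the second is at most $\delta/2$. Then (11) gives $-2\delta<\gamma<-\delta/2$. By (13), $\mathcal J(w)<0$.

*Step 2: every minimizer has small $q$ and has $y_1$ near $\bar y$.* Now let $w$ be any minimizer. Comparison with $w=0$ gives $\int w^2\le2\sup|\Psi_\nu|=O(\nu^{-10})$. Therefore

$$\max|h-h_0|=O(\nu^{-5}),\qquad|y_1-y_*|=O(\nu^{-5}),\qquad q=O(\nu^{-10}).$$

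So (12) applies at $y_1$, and $\gamma=O(\nu^{-2})$. In particular $|\gamma|\le1$. Step 1 forces $\Psi_\nu<0$, and then (13) gives $\gamma<\delta$. By (11),

$$q+\Gamma(\nu,y_1)-\Gamma(\nu,\bar y)<3\delta.$$

By (12), it follows that $q<3\delta$ and $|y_1-\bar y|=O(\nu^{-4}\sqrt\delta)=o(d)$. Consequently,
$$\Delta:=|h_0-y_1/L|\asymp d.$$

*Step 3: the control is large somewhere.* Put $H=\max_{[0,L]}|w|$, so that $|dh/d\tau|\le H$. The function $h$ starts at distance $\Delta$ from its mean $y_1/L$, and it attains that mean. So $\Delta/H\le L$, and $|h-y_1/L|\ge\Delta/2$ on $[0,\Delta/(2H)]$. Thus $q\ge\Delta^3/(8H)$, and

$$H\ge\frac{\Delta^3}{24\,\delta}\asymp\frac{\nu}{\ell^3}. \tag{15}$$

*Step 4: the maximum is attained at the initial time.* Let $p_i=\partial\Psi_\nu/\partial y_i$ at the minimizer. The Euler–Lagrange equation for $\theta_0$ and its natural boundary condition are

$$2\frac{dw}{d\tau}=(p_1+2p_2h)X_0,\qquad w(L)=0.$$

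Since $dh/d\tau=X_0w$, we get $w^2=P(h)$, where $P(h)=p_2h^2+p_1h+p_0$ for some constant $p_0$. By Step 2, $X_0$ does not vanish on $[0,L]$.

Suppose that $|w|$ attains its maximum at an interior point $\tau_1$. Then $dw/d\tau=0$ there, so $P'(h(\tau_1))=0$. Expanding $P$ about $h(\tau_1)$ and using (14), we find

$$0=w(L)^2=H^2+p_2\big(h(L)-h(\tau_1)\big)^2\ge H^2-4.$$

This contradicts (15) for large $k$. Since $w(L)=0$, we conclude that $|w(0)|=H$. Therefore
$$|u(0)|=|s(0)|\,\rho(0)^{45}H\ge c\,T^{1/46}$$
for every horizon with $\nu(T)\in I_k$ and $k$ large. This proves part 2.

For part 3, consider the set of pairs $(x,T)$ such that $V_T$ is not differentiable at $x$. It is a Borel set, because $V_T(x)$ is jointly continuous. Each section with $T$ fixed is null, by Rademacher's theorem. By Fubini's theorem, almost every $x_0$ is a point of differentiability of $V_T$ for almost every $T$. Since $\mathcal Z$ is null, part 3 follows from part 2 and (4). ∎

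**Remark 1.** By (3), $V^\star(x_0)-V_T(x_0)\asymp T^{-1/46}$ for $x_0\notin\mathcal Z$. At the horizons of part 2, the error in the initial control is thus at least a constant times the *reciprocal* of the error in the value. Theorem 1 also applies to this system. There is no conflict, because those horizons depend on $x_0$.

**Remark 2.** The divergence is not special to $\phi\equiv0$. Any smooth terminal cost that is nonnegative, vanishes at the origin and depends only on $|x|$ gives the same optimal controls.

Divergence also occurs for terminal costs of the form $\psi+V^\star$ with $\psi\ge0$, the other case treated in [1]. Replace $9\nu^8$ by $-9\nu^8$ in $A_3$, so that $9X_3$ becomes $-9X_3$ in $S$, and take $\phi=2V^\star$. Lemma 5 is unchanged. By (3), $\Psi$ now enters the cost with the opposite sign, which cancels the change of sign in the leading term of $S$. The term $\nu^9$ in $\Gamma$ becomes $-\nu^9$, but Lemma 7 uses only $|\Gamma_\nu|\asymp\nu^8$. Hence Theorem 3 holds for this problem as well.

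## 6 Conclusion

Under Assumption 1 and local Lipschitz continuity of the finite-horizon value functions, the finite-horizon feedbacks converge in mean square on compact sets. No larger exponent can be guaranteed, even when the finite-horizon HJB equation has a $C^\infty$ solution. Almost-everywhere convergence cannot be guaranteed either, even for polynomial data with a polynomial infinite-horizon value function. The steady-state residual tends to zero in both examples, so a small residual does not by itself certify pointwise accuracy of the controller.

Two questions remain open here. We do not know whether analytic data together with classical solutions for all horizons force uniform convergence of the feedbacks. We also do not know the smallest dimension in which almost-everywhere divergence occurs.
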